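# The percolation threshold in Laslett's line segment problem

Claude

*Autonomous unpublished manuscript*

Fracture lengths are estimated from geological maps in order to judge whether the rock is permeable. We study that question directly. The fractures form a planar Poisson segment process with unknown intensity, an unknown length distribution on a known bounded interval, and a known orientation distribution with the symmetries of the square. We prove that the percolation threshold is a continuously Fréchet differentiable function of the length distribution in the supremum norm. Suppose next that the rock is seen through an independent stationary ergodic random set, not necessarily convex, which has room for a fracture of maximal length. We obtain an asymptotically normal estimator of the ratio of the intensity to the threshold, and confidence intervals, without linking any observed pieces. The error is of order the inverse square root of the area. This rate is optimal even on fully exposed rock.

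*Keywords:* continuum percolation; fracture network; line segment process; nonparametric estimation; pivotal probability

## 1. Introduction

The fracture map of the Lac du Bonnet granite (Stone *et al*. 1984) was drawn for a study of underground storage of nuclear waste. Much of the rock is hidden, so a fracture may appear as several pieces, and the map does not show which pieces go together. The estimation of fracture lengths from windowed data goes back to Laslett (1982). Wijers (1995) and van der Laan (1996) developed the asymptotic theory in one dimension, and van Zwet (2004) gave a consistent estimator for non-convex planar windows. In van Zwet's paper the lengths are of interest because they indicate permeability. The underlying question is whether the fractures join up into an unbounded network.

This cannot be read off the map, because paths disappear under the cover. One would like to estimate the intensity $\lambda$ and the length distribution $F$, and compare $\lambda$ with the percolation threshold $\lambda_c(F)$. But there is no formula for $\lambda_c(F)$. In practice one uses simulation (Tarasevich and Eserkepov 2018) or the excluded-area rule, by which a fracture counts in proportion to its squared length (Balberg *et al*. 1984; Bour and Davy 1997).

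To attach a standard error to the comparison we must know how $\lambda_c$ responds to a change in $F$. Roy (1991) established the basic theory of segment percolation. For discs, continuity of the threshold in the size distribution was proved by Meester *et al*. (1994); see also Ahlberg *et al*. (2018). The method of Aizenman and Grimmett (1991) gives Lipschitz critical curves in two-parameter models (Chayes and Schonmann 2000; Henry and Mörters 2026). Such results leave room for corners, and at a corner a plug-in estimator need not be asymptotically normal. We know of no differentiability theorem for the threshold of the segment model.

We prove one for bounded lengths and orientations with the symmetries of the square. The main step is to show that the relative chances of segments of different lengths to complete a long connection become independent of the distant configuration. For lattice percolation, ratio limits of this kind were proved by Garban *et al*. (2013), using the arm separation of Kesten (1987) and a coupling that goes back to Kesten (1986). Beffara (2008) compared pivotal probabilities in a discussion of universality, and OpenAI (2026) derives sharp pivotal asymptotics for Voronoi percolation from Cardy's formula. We borrow Kesten's idea of separating and extending arms. In place of the coupling we swap the inner parts of two independent copies of the process. This needs no critical exponents or conformal invariance, and it gives convergence in total variation.

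Section 2 states the differentiability theorem. In Section 3 we use it to construct an estimator and confidence intervals. Sections 4 and 5 contain the proof. Standard facts about crossings are collected in the Appendix.

## 2. Notation and statement of the problem

Let $[z,x,\theta]$ be the closed segment with midpoint $z$, length $x$ and orientation $\theta$ (modulo $\pi$). We say that it is *centred* at $z$. Fix $\tau>0$, and let $\mathcal G$ be the set of non-zero finite measures $G=\lambda F$ on $(0,\tau]$. For a finite signed measure $u$ put
$$\|u\|=\sup_{0<x\le\tau}|u[x,\tau]|.$$
The fractures form a Poisson process $\Phi$ with intensity
$$\mathrm dz\,G(\mathrm dx)\,J(\mathrm d\theta).$$
Throughout, the probability measure $J$ is known and is invariant under $\theta\mapsto-\theta$ and $\theta\mapsto\theta+\pi/2$. The uniform distribution is an example.

The union of the segments is the *occupied* set, and its complement is the *vacant* set. A *cluster* is a maximal family of segments with connected union. We say that $G$ *percolates* if with positive probability there is an unbounded cluster. Let $\lambda_c(F)\in(0,\infty)$ be the infimum of those $\lambda$ for which $\lambda F$ percolates. Our parameter of interest is
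$$\rho(G)=\lambda/\lambda_c(F).$$
Thus $G$ percolates if $\rho(G)>1$ and does not if $\rho(G)<1$. We call $G$ *critical* if $\rho(G)=1$.

**Theorem 1.** *For every $G\in\mathcal G$ there is a non-decreasing right-continuous function $w_G$ on $[0,\tau]$, with $w_G(0)=0$, such that*
$$\rho(H)=\int w_G\,\mathrm dH+o(\|H-G\|)\qquad\text{as }\|H-G\|\to0,\ H\in\mathcal G. \tag{1}$$
*The total variation of $w_H-w_G$ tends to zero as $\|H-G\|\to0$. If $J$ has no atoms, then $w_G(x)=o(x^2)$ as $x\downarrow0$.*

In particular $\rho(G)=\int w_G\,\mathrm dG$, and both $\rho$ and $\lambda_c$ are continuously Fréchet differentiable. No smoothness of $G$ or $H$ is required. The number $w_G(x)$ is the marginal contribution of a fracture of length $x$ to connectivity. The excluded-area rule would make it proportional to $x^2$. For atomless $J$, that rule therefore fails to first order at every $G$.

## 3. A nonparametric estimator

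Let $\mathcal W$ be a stationary ergodic random closed set, independent of $\Phi$. We observe $W_n=\mathcal W\cap[-n/2,n/2]^2$ and the pieces of fractures in it. Define
$$\alpha_n(x)=\frac1{n^2}\iint \mathbf 1\{[z,x,\theta]\subset\operatorname{int}W_n\}\,\mathrm dz\,J(\mathrm d\theta),\qquad
\alpha(x)=\int \mathrm P([0,x,\theta]\subset\operatorname{int}\mathcal W)\,J(\mathrm d\theta).$$
The function $\alpha_n$ can be computed from the map. A piece that lies in the interior of $W_n$ is a whole fracture. Let $Y_1,Y_2,\ldots$ be the lengths of these pieces. With the edge correction of Miles (1974), set
$$\hat G_n=\frac1{n^2}\sum_i\frac{\delta_{Y_i}}{\alpha_n(Y_i)},\qquad
\hat\rho_n=\rho(\hat G_n),\qquad
\hat\sigma_n^2=\int\frac{w_{\hat G_n}^2}{\alpha_n}\,\mathrm d\hat G_n .$$
If there are no such pieces, define these quantities arbitrarily.

**Theorem 2.** *Let $G\in\mathcal G$ and suppose that $\alpha(\tau)>0$. Then*
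$$n(\hat\rho_n-\rho(G))\to N(0,\sigma^2)\ \text{ in distribution},\qquad \sigma^2=\int\frac{w_G^2}{\alpha}\,\mathrm dG>0,$$
*and $\hat\sigma_n^2\to\sigma^2$ in probability.*

*Conversely, let $G_t=(1+tw_G)G$. Let $T_n$ be any estimator based on $\mathcal W$ and on complete observation of all fractures that meet $[-n/2,n/2]^2$. Then*
$$\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|t|\le K}n^2\,\mathrm E_{G_{t/n}}\big(T_n-\rho(G_{t/n})\big)^2\ge\int w_G^2\,\mathrm dG. \tag{2}$$

**Proof.** By the ergodic theorem (Nguyen and Zessin 1979) and Fubini's theorem, almost surely $\alpha_n(x)\to\alpha(x)$ for $x=\tau$ and for $G$-almost every $x$. Also $\alpha_n\ge\alpha_n(\tau)$.

Given $\mathcal W$, the $Y_i$ form a Poisson process with intensity $n^2\alpha_n\,\mathrm dG$. So $(\hat G_n-G)[x,\tau]$ is a martingale as $x$ decreases, with variance at most $\|G\|/(n^2\alpha_n(\tau))$. Doob's inequality gives $\|\hat G_n-G\|=O_P(1/n)$. By (1),
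$$n(\hat\rho_n-\rho(G))=n\int w_G\,\mathrm d(\hat G_n-G)+o_P(1).$$
Given $\mathcal W$, the first term on the right is a compensated Poisson integral with jumps $O(1/n)$ and variance $\int w_G^2/\alpha_n\,\mathrm dG\to\sigma^2$. This proves asymptotic normality. We have $\sigma^2>0$ because $\int w_G\,\mathrm dG>0$.

By Theorem 1, $w_{\hat G_n}\to w_G$ uniformly, in probability. Moreover, $\int w_G^2/\alpha_n\,\mathrm d\hat G_n$ has conditional mean tending to $\sigma^2$ and conditional variance $O(n^{-2})$. Hence $\hat\sigma_n^2\to\sigma^2$.

For (2), suppose that we observe all segments centred in a square of side $n+2\tau$, and put $v=\int w_G^2\,\mathrm dG$. The Poisson log-likelihood ratio of $G_{t/n}$ to $G$ is $t\Delta_n-t^2v/2+o_P(1)$, where $\Delta_n\to N(0,v)$. By (1), $n(\rho(G_{t/n})-\rho(G))\to tv$. The local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) gives the bound $v^2/v$. □

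Thus $\hat\rho_n\pm1.96\,\hat\sigma_n/n$ is an asymptotic 95% confidence interval, which may be compared with the critical value 1. On fully exposed rock $\alpha\equiv1$, and $\sigma^2$ equals the bound in (2). Under cover it exceeds the bound by a factor of at most $1/\alpha(\tau)$; we do not claim efficiency in that case. We treat $\rho$ and $w$ as known functionals. In practice they must be evaluated by simulation, and we do not study the numerical error.

Some restriction on long fractures is unavoidable. Add to $G$ the measure $\eta x^{-5/2}\mathbf 1_{\{x>1\}}\mathrm dx$. For fixed $n$ and small $\eta$, the law of the data hardly changes in total variation. Yet the new segments percolate by themselves (cf. Teixeira and Ungaretti 2017). To see this, take axes in two perpendicular directions from the support of $J$, and consider the rectangles $[0,2^{k+1}]\times[0,2^k]$ for even $k$ and $[0,2^k]\times[0,2^{k+1}]$ for odd $k$. The $k$th is crossed lengthwise by a single segment with probability at least $1-\exp(-c\eta2^{k/2})$. Consecutive crossings intersect, and the Borel–Cantelli lemma applies.

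## 4. Differentiability

By scaling we take $\tau=1$. Since $\rho(tG)=t\rho(G)$, it suffices to prove Theorem 1 at a critical $G$, which we now fix. Positive constants $c$ and $C$ depend only on $G$ and $J$. We write $B(z,r)$ for a closed disc. For the Mecke, Poincaré and Harris inequalities and formulae, and for the perturbation formula (3), see Last and Penrose (2017, Chapters 4 and 18–20).

We first express the derivative of a crossing probability through the law of a 'pivotal length'. Lemmas 1 and 2 control error terms. Lemmas 3–5 show that the shape of this law hardly depends on the distant configuration, and Lemma 6 identifies its limit. Lemma 7 turns this into a comparison of thresholds.

### 4.1. Pivotal segments

We allow inhomogeneous intensities $\mathrm dz\,G_z(\mathrm dx)J(\mathrm d\theta)$, and call $(G_z)$ an *environment*. It is *$\eta$-close* if $\|G_z-G\|\le\eta$ for all $z$.

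Let $A=B(0,R_1)$ and $A'=\{|z|\ge R_2\}$, with $R_1<R_2$. We regard both sets as occupied, and as possible members of clusters. Let $\mathcal C=\mathcal C(R_1,R_2)$ be the event that they are joined.

At a point $z$ we place a test segment $\omega(x)=[z,x,\Theta]$, where $\Theta\sim J$ is independent of $\Phi$. The test segment is not counted as occupied unless we say so. Let $X_z$ be the smallest $x\in(0,1]$ such that $\mathcal C$ fails for $\Phi$ but holds when $\omega(x)$ is added. If there is no such $x$, put $X_z=\infty$. Let $m_z$ be the law of $X_z$ restricted to $(0,1]$.

We write $|m|$ for the total variation norm, and
$$\langle m,u\rangle=\int m(0,x]\,u(\mathrm dx)=\int u[x,1]\,m(\mathrm dx),\qquad\text{so that}\quad|\langle m,u\rangle|\le|m|\,\|u\|.$$
Along a path of environments that is smooth in total variation, the perturbation formula reads
$$\frac{\mathrm d}{\mathrm dt}\mathrm P_t(\mathcal C)=\int\Big\langle m_z,\frac{\mathrm d}{\mathrm dt}G_z^t\Big\rangle\,\mathrm dz. \tag{3}$$

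Suppose that $D\ge 2$ and that $B(z,D+1)$ misses $A\cup A'$. The *exterior* $y$ of $z$ at scale $D$ consists of $A$, $A'$ and the segments centred at distance at least $D$ from $z$, all translated so that $z$ becomes the origin. It is *undecided* if $A$ and $A'$ are not joined in $y$, but become joined when $B(0,D+1)$ is added. Let $b_z(D)$ be the probability of this.

Let $m^y$ be the conditional version of $m_z$ given $y$. It vanishes unless $y$ is undecided. Hence $|m_z|\le b_z(D)$.

By Lemma 8 in the Appendix there are $r_0\ge4$ and $c_0>0$ with the following property. Under $G$, for $D\ge r_0$, the annulus $3D/2\le|\cdot-z|\le2D$ contains an occupied circuit with probability at least $c_0$. The same holds for a vacant circuit.

**Lemma 1.** *Let $D\ge r_0$ and let $B(z,3D)$ miss $A\cup A'$. In any environment in which these two circuits each have probability at least $c_0/2$,*
$$b_z(D)\le C\int_{B(z,3D)}\langle m_{z'},G_{z'}\rangle\,\mathrm dz'.$$

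**Proof.** Let $f$ be the indicator of $\mathcal C$. Let $f^+$ be its value when $B(z,D+1)$ is added, and $f^-$ its value when the segments centred at distance less than $D$ from $z$ are deleted. An occupied circuit forces $f=f^+$, and a vacant circuit forces $f=f^-$.

Let $\mathrm P'$ denote probability given the segments centred outside $B(z,3D)$. Three applications of Harris's inequality give
$$\mathrm P'(f^+=1,f^-=0)\le\mathrm P'(f^+=1)\,\mathrm P'(f^-=0)\le4c_0^{-2}\,\mathrm P'(f=1)\,\mathrm P'(f=0).$$
The last product is the conditional variance of $f$. By the Poincaré inequality, its expectation is at most the stated integral. □

Write $Z^D$ for the closed $3D$-neighbourhood of a Borel set $Z$. If $Z^D$ misses $A\cup A'$, integration of Lemma 1 over $Z$ gives
$$\int_Zb_z(D)\,\mathrm dz\le CD^2\int_{Z^D}\langle m_z,G_z\rangle\,\mathrm dz. \tag{4}$$

**Lemma 2.** *Replace $G$ by an $\eta$-close environment, where $\eta\le1$. The probability of a monotone event determined by the segments centred in a set of area $v$ changes by at most $\eta v$. For every exterior $y$ at scale $D$, the measure $m^y$ changes by at most $C\eta D^2$ in total variation.*

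**Proof.** Put $U=\|G\|+1$. Generate midpoints and orientations at rate $U$. Give a segment centred at $z$ a length in $[x,1]$ with probability $G_z[x,1]/U$, and discard it with probability $1-\|G_z\|/U$.

Condition on the midpoints and orientations, and let $N$ be the number of midpoints in the relevant region. Changing the law of one length changes the probability of a monotone event by at most $\eta/U$. Changing all of them changes it by at most $N\eta/U$. Taking expectations proves the first claim.

For the second, condition also on $\Theta$. Only the $N_1$ segments centred in $B(0,1)$ can meet $\omega(1)$. Almost surely each can do so at just one point, which does not depend on its length. So the finite values of $X$ lie in a fixed set of at most $N_1$ points. The probability of each value is a difference of the probabilities of two increasing events. The total change is therefore at most $2N_1N\eta/U$, which has expectation at most $C\eta D^2$. □

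### 4.2. Swapping two copies

In this subsection the intensity is $G$. Fix two exteriors $y$ and $y'$ at scale $D$. Fill the disc of radius $D$ independently in each, with independent test segments at the origin. Let $X$ and $X'$ be the two pivotal lengths, and put
$$\mathcal E=\{X\le1,\ X'\le1\}.$$
With $m=m^y$ and $m'=m^{y'}$ we have $\mathrm P(\mathcal E)=|m||m'|$.

For large $r$ with $9r\le D$, the *block* at scale $r$ consists of the segments centred in $r\le|z|<9r$. It has an inner half $I$, centred in $|z|<5r$, and an outer half $O$. Its *inside* consists of $\Theta$ and the segments centred in $|z|<r$. Its *outside* consists of $A$, $A'$ and the segments centred in $|z|\ge9r$.

A cluster of the segments centred in $s\le|z|<t$ is *crossing* if it meets both $\{|z|\le s+1\}$ and $\{|z|\ge t-1\}$. The pair $(I,O)$ is *simple* if each of $I$, $O$ and $I\cup O$ has exactly two crossing clusters.

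**Lemma 3.** *There are a function $\xi$ of $I$ and the inside, and an indicator $\chi$ depending on $O$ and the outside, with the following property. Whenever $(I,O)$ is simple, $X=\xi$ if $\chi=1$, and $X=\infty$ if $\chi=0$.*

**Proof.** Let $K_1$ and $K_2$ be the crossing clusters of $I\cup O$. Each $K_i$ contains exactly one crossing cluster $C_i$ of $I$ and exactly one crossing cluster $C_i'$ of $O$.

Any other cluster of $I$ that touches the inside misses $O$. Any other cluster of $O$ that touches the outside misses $I$. Therefore the inside, with or without $\omega(x)$, affects $\mathcal C$ only through whether it joins $C_1$ to $C_2$ with the help of $I$.

Let $\xi$ be the smallest $x\le1$ for which adding $\omega(x)$ creates this connection. Put $\xi=\infty$ if it is already present or is never created. Let $\chi=1$ if, using only $O$ and the outside, $A$ and $A'$ are not joined, but one is joined to $C_1'$ and the other to $C_2'$. □

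Call a block *switchable* if all four pairs $(I,O)$, $(I,O')$, $(I',O)$ and $(I',O')$ formed from the two copies are simple. The *swap* at the block exchanges the test orientations, and all segments centred in $|z|<5r$, between the copies. It preserves the joint law. By Lemma 3, the swap at a switchable block preserves $\mathcal E$, and on $\mathcal E$ it exchanges $X$ and $X'$.

If $X\le1$, then both of the following events occur at every scale $r$.

- $L^{\rm in}$: among the segments centred in $|z|<3r$, two distinct clusters meet both $\omega(1)$ and $\{|z|\ge3r-1\}$.
- $L^{\rm out}$: using only segments centred in $|z|\ge7r$, the clusters of $A$ and $A'$ are distinct and both meet $\{|z|\le7r+1\}$.

Let $p^{\rm in}$ be the probability of $L^{\rm in}$ given the inside, and $p^{\rm out}$ that of $L^{\rm out}$ given the outside. The block is *$\varepsilon$-regular* if both are at least $\varepsilon$ in both copies. Regularity does not depend on the contents of the block.

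**Lemma 4.** *For every $\varepsilon>0$ there are $c_\varepsilon>0$ and $r_\varepsilon$, not depending on $D$, $y$ or $y'$, with the following property. Condition on the insides and outsides of an $\varepsilon$-regular block at scale $r\ge r_\varepsilon$. Then with probability at least $c_\varepsilon$ the block is switchable and $\mathcal E$ occurs.*

The proof is in Section 5. We now come to the central estimate.

**Lemma 5.** *For every $\delta>0$, all sufficiently large $D$, and all exteriors $y,y'$ at scale $D$,*
$$\big|\,|m'|\,m-|m|\,m'\,\big|\le\delta|m||m'|+2D^{-3}\big(|m|\,u'+|m'|\,u\big), \tag{5}$$
*where $u$ and $u'$ are the indicators that $y$ and $y'$ are undecided.*

**Proof.** We may assume $u=u'=1$. Define $\varepsilon$ by $2\varepsilon^{1/8}=9^{-4}$. Use the disjoint blocks at scales $9^kr_\varepsilon$, $0\le k<N$, where $N$ is maximal with $9^Nr_\varepsilon\le D$. Let $S_k$ be the event that block $k$ is switchable, and $S$ the event that some block is.

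Every $S_j$ is invariant under the swap at every block. Hence so is the index of the first switchable block. Swapping at that block shows that, for every Borel set $T$,
$$\mathrm P(\mathcal E\cap S,\ X\in T)=\mathrm P(\mathcal E\cap S,\ X'\in T).$$
The signed measure in (5) has total mass zero, so its norm is at most $2\mathrm P(\mathcal E\setminus S)$.

Consider one copy and a given set of $j$ blocks. Revealing the blocks from the origin outwards shows that, with probability at most $\varepsilon^j$, each of them has $p^{\rm in}<\varepsilon$ and yet $L^{\rm in}$ occurs in each. Revealing inwards gives the same bound for $p^{\rm out}$ and $L^{\rm out}$. Consider the event that $X\le1$ and that one of the inequalities $p^{\rm in}<\varepsilon$, $p^{\rm out}<\varepsilon$ holds in at least $N/8$ blocks. For large $D$ its probability is at most
$$2\cdot2^N\varepsilon^{N/8}=2\cdot9^{-4N}\le D^{-3}.$$
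The copies are independent. So on $\mathcal E$, apart from an event of probability at most $D^{-3}(|m|+|m'|)$, at least $N/2$ blocks are regular.

Let $M_k$ be the event that block $k$ is regular and no other block is switchable. It does not depend on the contents of block $k$, so Lemma 4 gives
$$\mathrm P(M_k\cap S_k\cap\mathcal E)\ge c_\varepsilon\mathrm P(M_k)\ge c_\varepsilon\mathrm P(\mathcal E\setminus S,\ \text{block $k$ is regular}).$$
The events on the left are disjoint subsets of $\mathcal E$. Summing over $k$, we find
$$\mathrm P(\mathcal E\setminus S)\le\frac2{c_\varepsilon N}|m||m'|+D^{-3}(|m|+|m'|).$$
Finally, $N\to\infty$ as $D\to\infty$. □

### 4.3. The limiting pivotal length

**Lemma 6.** *There is a probability measure $\nu$ on $(0,1]$, with $\langle\nu,G\rangle>0$, that has the following property. For every $\delta>0$ there are $D$ and $\eta>0$ such that*
$$\int_Z\big|m_z-|m_z|\nu\big|\,\mathrm dz\le\delta\int_{Z^D}\langle m_z,G_z\rangle\,\mathrm dz \tag{6}$$
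*in every $\eta$-close environment, for all $R_1<R_2$ and all Borel $Z$ such that $Z^D$ misses $A\cup A'$.*

**Proof.** We first construct a family of reference problems under $G$. Take $R_1=R$, $R_2=19R$ and $z_0=(10R,0)$.

For large $R$ we have $b_{z_0}(R)\ge c$. Indeed, it suffices to have occupied paths near the horizontal axis from $A$ and from $A'$ to $B(z_0,R)$, together with a vacant path that follows the circle $|z|=10R$ from $B(z_0,R-1)$ round to $B(z_0,R-1)$. These can be required to lie in disjoint tubes, and Lemma 8 applies.

For $0\le j\le\sqrt R$ put
$$Z_j=B(z_0,3R+j\sqrt R),\qquad \ell_j=\int_{Z_j}\langle m_z,G\rangle\,\mathrm dz.$$
Lemma 1 gives $\ell_0\ge c$, and trivially $\ell_j\le CR^2$. So for large $R$ there is a $j$ with $\ell_{j+1}\le2\ell_j$. For this $j$ define
$$M_R=\int_{Z_j}m_z\,\mathrm dz,\qquad\nu_R=M_R/|M_R|.$$
By (4), for $r_0\le D\le\sqrt R/3$,
$$\int_{Z_j}b_z(D)\,\mathrm dz\le CD^2\ell_j\le CD^2|M_R|. \tag{7}$$
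Taking $D=r_0$ and using $|m_z|\le b_z(r_0)$, we get $|M_R|\le C\ell_j$. That is, $\langle\nu_R,G\rangle\ge c$.

Fix $\delta$, a large $D$, and then a large $R$. In (5), let $y'$ be the random exterior of $z\in Z_j$ in the reference problem. Take expectations, integrate over $z$ and divide by $|M_R|$. By (7),
$$\big|m^y-|m^y|\nu_R\big|\le(\delta+C/D)|m^y|+2D^{-3}u. \tag{8}$$
Now average $y$ in the same way over the reference problem at another large scale $R'$. This gives $|\nu_{R'}-\nu_R|\le\delta+C/D$. So $\nu_R$ converges in total variation to a probability measure $\nu$, with $\langle\nu,G\rangle\ge c$. Inequality (8) then holds with $\nu$ in place of $\nu_R$.

Choose $D\ge4/\delta$ so large that $C/D\le\delta$ in (8). Then choose $\eta$ much smaller than $\delta D^{-4}$. By Lemma 2, in every $\eta$-close environment,
$$\big|m^y-|m^y|\nu\big|\le2\delta|m^y|+\delta D^{-2}u.$$
For small $\eta$, Lemma 2 also ensures the hypothesis of Lemma 1 at the two scales $r_0$ and $D$. Averaging over $y$ gives
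$$\big|m_z-|m_z|\nu\big|\le2\delta\,b_z(r_0)+\delta D^{-2}b_z(D).$$
Integrate over $Z$ and apply (4) at both scales. This proves (6) with $C\delta$ in place of $\delta$, and $C$ does not depend on $\delta$. □

### 4.4. Comparing thresholds

**Lemma 7.** *For every $\delta\in(0,1)$ the following holds for all $H_0,H_1\in\mathcal G$ sufficiently close to $G$. If $\langle\nu,H_1-H_0\rangle=0$ and $H_0$ percolates, then $e^\beta H_1$ percolates, where $\beta=2\delta\|H_1-H_0\|$.*

**Proof.** Take $D$ and $\eta$ from Lemma 6, and let $Z=\{R_1+4D\le|z|\le R_2-4D\}$. For $0\le t\le1$ put
$$G_z^t=\exp\big(t\beta\mathbf 1_{Z^D}(z)\big)\,\big(H_0+t\mathbf 1_Z(z)(H_1-H_0)\big).$$
If $H_0$ and $H_1$ are close enough to $G$, these environments are $\eta$-close and $e^\beta\le2$. By (3), the orthogonality assumption and (6),
$$\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\mathrm P_t(\mathcal C)
&=\beta\int_{Z^D}\langle m_z,G_z^t\rangle\,\mathrm dz+e^{t\beta}\int_Z\big\langle m_z-|m_z|\nu,\,H_1-H_0\big\rangle\,\mathrm dz\\
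&\ge\big(\beta-2\delta\|H_1-H_0\|\big)\int_{Z^D}\langle m_z,G_z^t\rangle\,\mathrm dz=0.
\end{aligned}$$
At $t=1$ the environment equals $e^\beta H_1$ on $Z$. Therefore
$$\mathrm P_{e^\beta H_1}\big(\mathcal C(R_1+4D+1,\,R_2-4D-1)\big)\ge\mathrm P_{H_0}\big(\mathcal C(R_1,R_2)\big).$$
Choose $R_1$ so that, under $H_0$, an unbounded cluster meets $A$ with positive probability, and let $R_2\to\infty$. □

**Proof of Theorem 1.** Put
$$w_G(x)=\nu(0,x]/\langle\nu,G\rangle.$$
For $H$ close to $G$ let $\tilde H=H/\int w_G\,\mathrm dH$. Then $\langle\nu,\tilde H-G\rangle=0$ and $\|\tilde H-G\|\le C\|H-G\|$. Fix $\delta$ and put $\beta=2\delta\|\tilde H-G\|$.

Apply Lemma 7 to $(H_0,H_1)=(tG,t\tilde H)$ and let $t\downarrow1$. This gives $\rho(\tilde H)\ge e^{-\beta}$. Next apply it to $(t\tilde H,tG)$ with $t$ slightly below $e^{-\beta}$. Since $te^{t\beta}G$ does not percolate, neither does $t\tilde H$. Hence $\rho(\tilde H)\le e^\beta$.

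Since $\rho(H)=\rho(\tilde H)\int w_G\,\mathrm dH$, we conclude that
$$\Big|\rho(H)-\int w_G\,\mathrm dH\Big|\le C\delta\|H-G\|$$
for $H$ close enough to $G$. This proves (1). For non-critical $G$ we set $w_G=w_{G/\rho(G)}$.

In particular $\rho$ is continuous, so it suffices to prove continuity of the derivative along critical measures $H\to G$. Let $\nu_R^H$ and $\nu^H$ be the measures constructed in Lemma 6 with $H$ in place of $G$. If $\|H-G\|\le\eta$, we may apply (6) in the constant environment $H$ to the reference problems of $H$. Using $\ell_{j+1}\le2\ell_j$, we get $|\nu_R^H-\nu|\le2\delta\|H\|$ for large $R$. Let $R\to\infty$. It follows that $|\nu^H-\nu|\to0$ as $H\to G$, and so $w_H\to w_G$ in total variation.

Finally, let $q(x)$ be the probability under $G$ that $\omega(x)$ meets two disjoint segments. This event is independent of the exterior at scale $r_0$. So $m_z(0,x]\le q(x)b_z(r_0)$, and (7) gives $w_G(x)\le Cq(x)$.

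Describe a segment that crosses $\omega(x)$ by its length, its orientation, and the relative position of the crossing point on each of the two segments. The Jacobian is at most $x$. Fix these parameters for two segments with different orientations, each crossed at an interior point. They intersect each other for all small $x$. If $J$ has no atoms, the Mecke formula and dominated convergence therefore give $q(x)=o(x^2)$. □

## 5. Proof of Lemma 4

We show that each half of the block is likely enough to have two isolated 'gates'. We then join the gates by occupied paths and close off the rest by vacant circuits.

We use constants $d$ and $a\le d/200$, both small and depending on $\varepsilon$, and put $h=ar$. The scale $r$ is large in terms of these constants. On each of the circles $|z|=2r$ and $|z|=8r$ take a finite net, the dilate by $r$ of a fixed set, that comes within $h/2$ of every point of the circle. Put
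$$V=B(0,(2+5a)r),\qquad V'=\{|z|\ge(8-5a)r\},\qquad Q(z)=B(z,60h).$$

### 5.1. Gates

Let $I^\circ$ be the part of $I$ centred in $|z|<2r$. For inner net points with $|z_1-z_2|>3dr$, let $\Gamma(z_1,z_2)$ be the event that the following two conditions hold.

1. For $i=1,2$ there is a connected family $c_i\subset I^\circ$ that meets both $B(z_i,h)$ and $B(0,r+1)$. It is joined to $\omega(1)$ by segments centred in $|z|<2r$, and it meets every occupied path in $V$ from $Q(z_i)$ to $B(0,r+1)$.
2. No occupied path in $V$ joins $Q(z_1)$ to $Q(z_2)$.

Given the inside, this event depends only on $I$. We claim that if $p^{\rm in}\ge\varepsilon$, then for some $z_1,z_2$ its conditional probability is at least a positive constant depending only on $\varepsilon$.

Let $N$ be the number of crossing clusters of $I^\circ$. A connected family $c\subset I^\circ$ is a cluster of $I^\circ$ when no other segment of $I^\circ$ meets it. This is a decreasing condition on the other segments. So for any increasing events $E_c$, the multivariate Mecke formula and Harris's inequality give
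$$\mathrm E\,\#\{\text{crossing clusters }c\text{ of }I^\circ:\ I\setminus c\in E_c\}\le \mathrm EN\,\sup_c\mathrm P(I\in E_c). \tag{9}$$
Take for $E_c$ the existence of a crossing cluster of $I^\circ$. By Lemma 8 its probability is at most $1-c_1$, for a constant $c_1>0$. Then (9) reads $\mathrm E[N\mathbf 1_{\{N\ge2\}}]\le(1-c_1)\mathrm EN$, whence $\mathrm EN\le1/c_1$.

To each crossing cluster $c$ assign, by a fixed rule, a net point $z_c$ such that $c$ meets $B(z_c,h)$. Call $c$ *bad* if the segments of $I\setminus c$ contain either

- a path from $B(z_c,4dr)$ to distance $r/2$ from $z_c$, or
- a path from $Q(z_c)$ to distance $dr$ from $z_c$.

By (9) and Lemma 8, we can choose first $d$ and then $a$ so that the probability of a bad cluster is at most $\varepsilon/2$.

Suppose that $L^{\rm in}$ occurs and no cluster is bad. In each of the two clusters in $L^{\rm in}$, follow a chain of segments outwards from $\omega(1)$, stopping just before the first segment centred in $|z|\ge2r$. The last stretch of the chain lies in a crossing cluster $c_i$ of $I^\circ$. Put $z_i=z_{c_i}$.

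The clusters $c_1$ and $c_2$ are disjoint. So $|z_1-z_2|>3dr$, since otherwise $c_2$ would make $c_1$ bad. Every occupied path from $Q(z_i)$ to distance $dr$ from $z_i$ meets $c_i$, which gives condition 1. An occupied path in $V$ from $Q(z_1)$ to $Q(z_2)$ would therefore meet both $c_1$ and $c_2$. It would use only segments centred in $|z|<3r$, contrary to the distinctness of the clusters in $L^{\rm in}$. This gives condition 2.

Thus the union of the events $\Gamma(z_1,z_2)$ has conditional probability at least $\varepsilon/2$. The number of pairs depends only on $a$, and the claim follows.

For outer net points define $\Gamma'(z_1',z_2')$ in the mirror-image way. Replace $V$ by $V'$, replace $I^\circ$ by the part of $O$ centred in $|z|\ge8r$, and replace $B(0,r+1)$ by $\{|z|\ge9r-1\}$. Require $c_1'$ to be joined to $A$, and $c_2'$ to $A'$, by segments centred in $|z|\ge8r$. The same argument, following chains inwards from $A$ and $A'$, gives the same claim when $p^{\rm out}\ge\varepsilon$.

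We may therefore fix a gate event for each of $I$, $I'$, $O$ and $O'$. Given the insides and outsides, these four events are independent. Their intersection $\Gamma^*$ has probability at least a positive constant depending only on $\varepsilon$.

### 5.2. Joining the gates

Consider one of the four pairs of an inner and an outer half. Use polar coordinates $(s,\varphi)$, and choose continuous functions $\varphi_1(s)<\varphi_2(s)<\varphi_1(s)+2\pi$ as follows. For $s\le3r$ they are the arguments of $z_1$ and $z_2$. For $4r\le s\le6r$ they equal $0$ and $\pi$. For $s\ge7r$ they are the arguments of $z_1'$ and $z_2'$. In between they are linear. We take $\varphi_1$ in $[0,2\pi)$. Both angular gaps exceed $3d/8$ throughout. Within each half, the functions depend only on the gates of that half.

With angular distances taken modulo $2\pi$, define
$$\begin{aligned}
S_i(t)&=\{|s-5r|\le(3+2t)r,\ |\varphi-\varphi_i(s)|\le t\},\\
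L(t)&=\{|s-5r|<(3-t)r,\ |\varphi-\varphi_i(s)|>t\text{ for }i=1,2\}.
\end{aligned}$$
For $0<t\le5a$ the strips $S_1(t)$ and $S_2(t)$ are disjoint, and $L(t)$ consists of two topological discs. Moreover,
$$\mathbb R^2\setminus L(5a)\subset V\cup V'\cup S_1(5a)\cup S_2(5a),\qquad
S_i(5a)\cap V\subset Q(z_i),\qquad S_i(5a)\cap V'\subset Q(z_i'). \tag{10}$$

We impose two requirements.

- (+) For $i=1,2$ there is an occupied circuit in $B(z_i,2h)$ around $B(z_i,h)$, and likewise at $z_i'$. There is also an occupied path in $S_i(a)$ from $B(z_i,h)$ to $B(z_i',h)$.
- (−) Each component of $L(4a)$ contains a vacant circuit around the corresponding component of $L(5a)$.

Requirement (+) is increasing and depends only on segments centred in $Z^+=S_1(2a)\cup S_2(2a)$. Requirement (−) is decreasing and depends only on segments centred in $Z^-=L(3a)$. These two zones are disjoint. In each half they are the same for both pairs to which that half belongs.

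After division by $r$ there are only finitely many possible geometries. By Lemma 8 and Harris's inequality, the event $E^+$ that (+) holds for all four pairs has probability bounded below in terms of $\varepsilon$. So has the event $E^-$ that (−) holds for all four.

The gate events are monotone in the same directions. Deleting a segment centred in $Z^-$ does not affect the families $c_i$ or the chains that join them to $\omega(1)$, and it can only remove paths.

A segment added in $Z^+$ lies in some $S_i(5a)$. By (10), it meets $V$ only within $Q(z_1)\cup Q(z_2)$. A path in $V$ between these two discs has a subpath between them that avoids both except at its ends. That subpath was already occupied, so condition 2 is preserved. A path in $V$ from $Q(z_i)$ to $B(0,r+1)$ therefore avoids the other disc, and its part after the last visit to $Q(z_i)$ was already occupied. So condition 1 is preserved too. The outer gate events behave in the same way.

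Apply Harris's inequality first to the segments centred in the zones $Z^+$, given the rest, and then to those centred in the zones $Z^-$. We obtain
$$\mathrm P(\Gamma^*\cap E^+\cap E^-)\ge\mathrm P(\Gamma^*)\,\mathrm P(E^+)\,\mathrm P(E^-)\ge c_\varepsilon .$$

### 5.3. The resulting configuration

Suppose that $\Gamma^*\cap E^+\cap E^-$ occurs. Take any of the four pairs, say $(I,O)$, together with the inside belonging to its inner half and the outside belonging to its outer half.

By (+), $c_i$ is joined to $c_i'$ within the block, for $i=1,2$. By (−), no occupied path that starts outside $L(4a)$ enters $L(5a)$.

Suppose that $c_1$ and $c_2$ were joined in the whole configuration, without the test segment. Then an occupied path avoiding $L(5a)$ would lead from $S_1(5a)$ to $S_2(5a)$. By (10), it would contain a path in $V$ from $Q(z_1)$ to $Q(z_2)$, or a path in $V'$ from $Q(z_1')$ to $Q(z_2')$. Both are excluded by condition 2. So $c_1$ and $c_2$ lie in different clusters. One of these contains $A$ and the other contains $A'$, and $\omega(1)$ meets both. Applied to the two original pairs, this shows that $\mathcal E$ occurs.

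By (+), the clusters of $I$ that contain $c_1$ and $c_2$ are crossing, and we have just seen that they are distinct. Any crossing cluster of $I$ contains a path that starts in $B(0,r+1)$, leaves $V$ and avoids $L(5a)$. By (10), this path first leaves $V$ at a point of some $Q(z_i)$. By condition 1 it meets $c_i$. Hence $I$ has exactly two crossing clusters. The same argument applies to $O$.

Every crossing cluster of $I\cup O$ contains one of $I$, so $I\cup O$ also has exactly two. All four pairs are therefore simple, and the block is switchable. □

## Appendix. Crossing probabilities

The following facts are standard for models of this kind; compare Roy (1991) and Ahlberg *et al*. (2018). We indicate how they follow under our assumptions. This is the only place in the proof of Theorem 1 where the symmetry of $J$ is used. Lengths are bounded by 1. A *circuit* around a set is a closed path that winds once around it.

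**Lemma 8.** *We have $0<\lambda_c(F)<\infty$. Let $G$ be critical.*

*(a) Let $\gamma$ be a piecewise smooth simple arc or simple closed curve, and let $\kappa>0$. For all large $r$, with probability bounded away from zero, some occupied path, closed if $\gamma$ is closed, follows $r\gamma$ within distance $\kappa r$. The same holds for vacant paths.*

*(b) There is a $\zeta>0$ such that, for all sufficiently large $u$ and all $v\ge u$, an occupied path joins $B(z,u)$ to distance $v$ from $z$ with probability at most $C(u/v)^\zeta$.*

**Proof.** Let $p_{\rm long}(r)$ and $p_{\rm short}(r)$ be the probabilities of an occupied crossing of $[-3r,3r]\times[-r,r]$ in the long and in the short direction.

By comparison with finitely dependent percolation (Liggett *et al*. 1997), there is an absolute constant $\varepsilon_0>0$ with the following properties for $r\ge1$. If $p_{\rm long}(r)>1-\varepsilon_0$, there is percolation. If $p_{\rm short}(r)<\varepsilon_0$, there is none. The first condition holds for large $\lambda$, because $J$ is not a point mass, and the second holds for small $\lambda$. So $0<\lambda_c<\infty$. Both probabilities are continuous in $\lambda$. At criticality, therefore, $p_{\rm short}(r)\ge\varepsilon_0$ and $p_{\rm long}(r)\le1-\varepsilon_0$ for all $r\ge1$.

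Köhler-Schindler and Tassion (2023, Theorem 1) prove that there is an increasing homeomorphism $\psi$ of $[0,1]$ such that
$$p_{\rm long}\ge\psi(p_{\rm short})$$
at every scale, for every positively associated bond percolation on $\mathbb Z^2$ that is invariant under the lattice symmetries. Apply this on the lattice of mesh $r/k$, calling an edge open if it is within $2r/k$ of the occupied set. As $k\to\infty$, the crossing indicators converge to those of the occupied set, by compactness. So the inequality holds for our model.

It follows that $p_{\rm long}\ge\psi(\varepsilon_0)>0$ and $p_{\rm short}\le\psi^{-1}(1-\varepsilon_0)<1$. By planar duality, long crossings of both kinds, occupied and vacant, have probabilities bounded away from zero.

For (a), cover $r\gamma$ by a bounded number of small rectangles whose crossings must meet in succession, and use Harris's inequality. For (b), use independent vacant circuits in concentric annuli. □
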